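# The Price of Adding Noise First: Tight Bounds for Differentially Private Median-Histograms

Claude

*Autonomous unpublished manuscript*

**Abstract** A private histogram can be built by perturbing the counts and then choosing the bins, or by choosing the bins privately from the true counts. Xu et al. introduced these two orders as NoiseFirst and StructureFirst. We determine how far the first order can be improved under absolute error. Consider mechanisms that privately release fixed linear measurements of $n$ counts with data-independent additive noise, and then post-process the release into at most $k$ bins. For $2\le k\le n$ and $0<\epsilon\le1$, their optimal worst-case excess error is
$$\Theta\big(\sqrt{nk}\,\Lambda^{3/2}/\epsilon\big),\qquad \Lambda=1+\ln\min\{1/\epsilon,\ n/k\}.$$
The lower bound allows arbitrarily correlated noise and $(\epsilon,\delta)$-privacy with $\delta\le\epsilon^3/100$. Choosing the structure first costs only $O(k\ln(en/k)/\epsilon)$. We also show that the usual Laplace release, however it is post-processed, costs $\Omega(\min\{k^{1/3}n^{2/3}/\epsilon,\ \sqrt{nk}/\epsilon^{3/2}\})$, which is tight up to a factor $O(\sqrt\Lambda)$. The optimal noise-first rate is attained by publishing Laplace counts together with data-independent hints about their noise.

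**Keywords** Differential privacy · Histogram · Post-processing · Lower bound

## 1 Introduction

Many methods for publishing counts under differential privacy (DP) touch the data only once. They add noise to the counts, or to fixed linear combinations of them, and leave the rest to post-processing. The Laplace Mechanism [7], Boost [11], Privelet [18] and the matrix mechanism [13] all have this form. Its appeal is that one release serves every later analysis.

Xu et al. [20] examined this design for summarizing $n$ counts by $k$ bins. Their NoiseFirst fits the bins to noisy counts, whereas their StructureFirst spends part of the budget on selecting bins from the true counts. They developed both for *median-histograms*, whose objective is the sum of absolute errors. Their analysis leaves open whether better noise and better post-processing could make the first order as accurate as the second. The following example indicates the obstacle.

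*Example 1* Suppose that the counts in a bin lie in $\{0,1,2\}$. Level 0 is better than level 1 exactly when the zeros form a majority. A curator who sees the data can count the zeros with error $O(1/\epsilon)$. Now let the counts be $a+b$, for random binary vectors $a$ and $b$. Anyone who knows $b$ can turn a noisy linear measurement of $a$ into the same measurement of $a+b$. The zeros of $a+b$ are the zeros of $a$ inside the zero set of $b$. In effect, the release must privately count the zeros of $a$ in a set that it has never seen.

We turn this obstacle into a lower bound that is tight in all parameters. Table 1 lists the resulting bounds on the worst-case expected error in excess of the best $k$-bin histogram.

**Table 1** Excess absolute error for $2\le k\le n$ and $0<\epsilon\le1$, with $\Gamma=\min\{\epsilon^{-1/2},(n/k)^{1/6}\}$

| Access to the data | Excess error | Reference |
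|---|---|---|
| Structure first | $O(k\ln(en/k)/\epsilon)$ | Lemma 2 (standard) |
| Best noise-first mechanism | $\Theta(\Lambda^{3/2}\sqrt{nk}/\epsilon)$ | Theorems 1, 2 |
| Best post-processing of Laplace counts | $\Omega(\Gamma\sqrt{nk}/\epsilon)$ and $O(\Gamma\sqrt{nk\Lambda}/\epsilon)$ | Theorems 3, 4 |

For fixed $k$ and $\epsilon$, the order of the two steps thus makes the difference between $O(\log n)$ and $\Theta(\sqrt n)$. Moreover, Laplace noise falls short of the best noise by a factor polynomial in $\min\{1/\epsilon,n/k\}$.

Section 2 gives the definitions. Section 3 proves the lower bound, and Section 4 presents a matching mechanism. Section 5 treats already published Laplace counts. Section 6 reviews related work, and Section 7 concludes.

## 2 Preliminaries

### 2.1 Histogram Construction

The input is a sequence $x\in\mathbb N^n$ of counts, one per *cell*. A $k$-bin histogram $H$ divides the cells into at most $k$ intervals and gives each interval a real *level*. We write $H_i$ for the level of cell $i$, and set
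$$SAE(H,x)=\sum_i|H_i-x_i|,\qquad OPT(x)=\min_H SAE(H,x).$$
The minimum is attained with bin medians, and hence with integer levels. The *excess* of a mechanism $\mathcal M$ that outputs $k$-bin histograms is
$$\sup_x\ \big(\mathbb E\,SAE(\mathcal M(x),x)-OPT(x)\big).$$

Throughout, $2\le k\le n$ and $0<\epsilon\le1$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants.

**Table 2** Frequent notations

| Symbol | Meaning |
|---|---|
| $T$, $\Lambda$ | $\min\{1/\epsilon,n/k\}$ and $1+\ln T$ |
| $\Gamma$ | $\min\{\epsilon^{-1/2},(n/k)^{1/6}\}$, so that $1\le\Gamma^2\le T$ |
| $\nabla f(t)$ | $f(t+1)-f(t)$ |
| $\Delta^2f(t)$ | $f(t+1)-2f(t)+f(t-1)$ |
| $Lap(\beta)$ | the law with density $e^{-\lvert z\rvert/\beta}/(2\beta)$ |

### 2.2 Differential Privacy

Two sequences are neighbors if they differ in one cell, by 1. A randomized map $Y$ is $(\epsilon,\delta)$-DP if $\Pr(Y(x)\in E)\le e^\epsilon\Pr(Y(x')\in E)+\delta$ for all neighbors $x,x'$ and all events $E$. When $\delta=0$ we say $\epsilon$-DP.

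**Definition 1** An $(\epsilon,\delta)$-private *noise-first mechanism* consists of an $(\epsilon,\delta)$-DP release $Ax+Z$, followed by an arbitrary randomized map to $k$-bin histograms. Here $A$ is a fixed real matrix with $n$ columns, and the random vector $Z$ is independent of the data.

The coordinates of $Z$ may have any joint law. We use the form of the release only through the next lemma.

**Lemma 1** *Let $x=a+b$ with $a,b\in\mathbb N^n$, and let $Y=Aa+Z$ be the release on $a$. The output on $x$ can be generated from $(Y,b)$ alone.*

*Proof* Apply the post-processing to $Y+Ab$. □

For comparison, we record what the exponential mechanism [15] gives when the structure is chosen first. Unlike the algorithm in [20], this variant draws all boundaries jointly, and also draws the levels by the exponential mechanism.

**Lemma 2** *Some $\epsilon$-DP mechanism has excess at most $4k(2+\ln(n/k))/\epsilon$.*

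*Proof* Score each partition into $k$ intervals by its SAE under the best levels. This score has sensitivity 1. Draw a partition with probability proportional to $\exp(-\epsilon\cdot\text{score}/4)$. This is $\epsilon/2$-DP, and the expected score is at most $OPT(x)+\frac4\epsilon\ln\binom{n-1}{k-1}$.

For each bin $I$, let $L_I(m)=\sum_{i\in I}|x_i-m|$, and draw its level with density proportional to $\exp(-\epsilon L_I(m)/4)$. A record affects only one bin, so this step is also $\epsilon/2$-DP. If $m^*$ minimizes $L_I$, convexity and integration by parts give
$$\mathbb E[L_I(m)-L_I(m^*)]\le\mathbb E[L_I'(m)(m-m^*)]=4/\epsilon.$$
Sum over the bins and use $\binom{n-1}{k-1}\le(en/k)^k$. □

## 3 A Lower Bound for Every Noise-First Mechanism

Fix an $(\epsilon,\delta)$-private noise-first mechanism with $\delta\le\epsilon^3/100$. We first make Example 1 precise, which suffices when $T$ is bounded. We then construct instances that yield the additional factor $\Lambda^{3/2}$.

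### 3.1 Hiding a Majority

**Lemma 3** *The excess is $\Omega(\sqrt{nk}/\epsilon)$.*

*Proof* Let $d=\lfloor1/\epsilon\rfloor$. If $n-1\ge15(k-1)$, put $r=8$ and $N=\lfloor(n-1)/(15(k-1))\rfloor$. Otherwise put $r=N=1$. In both cases $N\gtrsim n/k$.

Form $k-1$ consecutive blocks, each with $N$ groups of $2r-1$ cells. In each group, $r-1$ cells have count 0. The other $r$ cells have count $a_i+b_i$, where $a_i=d(1-s_i)/2$ for independent uniform signs $s_i$. One of these $r$ cells, chosen uniformly and independently, is *exposed* and has $b_i=0$. The others have $b_i=d$. The remaining cells form a $k$th block with count 0. Finally, add the offset $10ndg$ to every count of block $g$, treating offsets as part of $a$.

For $g<k$, let $D_g$ be the sum of the $N$ exposed signs in block $g$. Relative to the offset, the error of a single level on this block is a convex function with slope $D_g$ on $[0,d]$. Let $\sigma_g=1$ if the output level of the block's first cell is below the offset plus $d/2$, and $\sigma_g=-1$ otherwise. We claim that
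$$SAE(H,x)-OPT(x)\ge\frac d4\sum_{g<k}\big(|D_g|-\sigma_gD_g\big).\tag{1}$$
If some cell has error at least $3nd$, this follows from $OPT(x)\le2nd$. Otherwise no two blocks share a level, so each block uses exactly one. A level on the wrong side of $d/2$ then loses at least $d|D_g|/2$, which proves (1).

Let $Y$ be as in Lemma 1, and let $\mu_i=\mathbb E[s_i\mid Y]$. Fix all signs except $s_i$, and let $P,Q$ be the densities of $Y$ for the two values of $s_i$. By group privacy, both $\int(P-eQ)_+$ and $\int(Q-eP)_+$ are at most $\delta'=(e-1)\delta/\epsilon$. Put $v=|P-Q|/(P+Q)$ and $\tau=(e-1)/(e+1)$. Under $(P+Q)/2$ we have $\mathbb E(v-\tau)_+\le\delta'$, so
$$\mathbb Ev^2\le\tau^2+2\delta'\le1/4.$$
Since $v=|\mathbb E[s_i\mid Y,s_{-i}]|$, Jensen's inequality gives $\mathbb E\mu_i^2\le1/4$.

The vector $b$ is independent of $(s,Y)$. Hence $\mathbb E[D_g\mid Y,b]$ is a sum of one uniformly chosen $\mu_i$ from each group. Splitting its second moment given $Y$ into squared mean and variance, with sums over the random cells of the block, we get
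$$\mathbb E\big(\mathbb E[D_g\mid Y,b]\big)^2\le\mathbb E\Big(\frac1r\sum_i\mu_i\Big)^2+\frac1r\sum_i\mathbb E\mu_i^2\le\frac Nr+\frac N4 .$$
The last step applies Jensen's inequality to $\sum_is_i$.

For $r=8$, Lemma 1 now gives $\mathbb E[\sigma_gD_g]\le\sqrt{3N/8}$, while the sharp Khintchine inequality gives $\mathbb E|D_g|\ge\sqrt{N/2}$. For $r=N=1$, the corresponding bounds are $1/2$ and $1$. So the right side of (1) has expectation $\gtrsim dk\sqrt N\gtrsim\sqrt{nk}/\epsilon$. □

### 3.2 Hiding a Level

The error of one bin is convex in its level, which leaves little room to hide the optimum. A movable boundary contributes a concave term. We make the two cancel, and hide a small dip in the resulting flat landscape.

Let $G=\lfloor k/2\rfloor$ and $N=\lfloor(n-1)/(8G)\rfloor$, and assume $N\ge1$. Choose positive integers $w,W$ with $4w\le W\le1/(2\epsilon)$. Put
$$R=8W,\qquad M=W/(4w),\qquad \Theta=\{w,\dots,W-1-w\},$$
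so that $|\Theta|\ge W/2$. A *dip* is a function $f$ on $\mathbb Z$ such that
$$0\le f\le f(0),\qquad f(t)=0\ \text{ for }|t|\ge w,\qquad|\Delta^2f|\le1/W.$$
We extend $f$ to $\mathbb R$ by linear interpolation. For $\theta\in\Theta$, define a distribution on $\{0,\dots,W-1\}\times\{0,1\}$ by
$$p_\theta(t,s)=\frac1{2W}-\frac{(-1)^s}{2}\,\Delta^2f(t-\theta).$$
Both of its marginals are uniform, for every $\theta$.

A *gadget* with parameter $\theta$ has four consecutive parts:

1. $N$ cells with count 0;
2. $N$ cells with counts $2(t_i+Ws_i)$, where the pairs $(t_i,s_i)$ are drawn independently from $p_\theta$;
3. $2N$ cells with counts $R/2+u_j$, where $u_j=\lfloor Wj/N\rfloor$ for $j=0,\dots,2N-1$;
4. at least $4N$ cells with count $R$.

The input concatenates $G$ independent gadgets with parameters $\theta_g$ uniform on $\Theta$. Gadget $g$ has the offset $4nRg$ added to its counts. If $k$ is odd, one last cell has count $4nR(G+1)$. Spare cells go to part 4 of the last gadget.

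A histogram *hits* gadget $g$ if one of its levels is at distance less than $2w$ from $4nRg+2\theta_g$. Let $X$ be the number of gadgets that the output hits.

**Lemma 4** *On this random input,*
$$\mathbb E[SAE(H,x)-OPT(x)]\ge2Nf(0)(G-\mathbb EX)-8GW\sqrt N.$$

*Proof* Consider one gadget, without its offset. For $m\in[0,R]$ define
$$C(m)=Nm+\sum_{i\in\text{part 2}}|x_i-m|+\sum_j\min\{R/2+u_j-m,\ R/2-u_j\}.$$
For $m=2z$, the minimum equals $R/2-z-|u_j-z|$. Therefore
$$C(2z)=NR+2\sum_i|t_i+Ws_i-z|-\sum_j|u_j-z|.$$
Let $v(z)$ be the mean of $|u-z|$ over $u\in\{0,\dots,2W-1\}$. Since $\sum_t\Delta^2f(t)|t-z|=2f(z)$, we have
$$\mathbb E\big[\,|t_i+Ws_i-z|\ \big|\ \theta\,\big]=v(z)-f(z-\theta)+f(z-\theta-W).$$

Let $d_1$ be the $\ell_1$ distance between the empirical and true distribution functions of the $t_i+Ws_i$. Let $d_2$ be the same distance between the $u_j$ and the uniform law on $\{0,\dots,2W-1\}$. Then $\mathbb Ed_1\le W/\sqrt N$ and $d_2\le W/N$. These distances bound the change in the mean of any 1-Lipschitz function. With $\xi=2N(d_1+d_2)$, it follows that for all $z\in[0,R/2]$,
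$$\big|C(2z)-NR+2Nf(z-\theta)-2Nf(z-\theta-W)\big|\le\xi,\qquad\mathbb E\xi\le4W\sqrt N.\tag{2}$$

Take two bins with levels $2\theta$ and $R$, divided after the last cell of part 3 with $u_j\le\theta$. Their error is
$$C(2\theta)\le NR-2Nf(0)+\xi.\tag{3}$$

Conversely, we claim that a histogram using $\ell$ distinct levels on the gadget has error there at least
$$(3-\ell)NR-2Nf(0)\,\mathbf 1[\text{hit}]-\xi.\tag{4}$$
This is trivial for $\ell\ge3$. For $\ell\le2$, charge each cell only its distance to the nearest of these levels. Move the level nearest to $R$ onto $R$. The total charge does not increase, because part 4 contains at least half of the cells.

If $\ell=1$, the charge is now at least $NR+NR/2+2NR/4=2NR$. If $\ell=2$, clamp the other level $m$ to $[0,R]$, which neither increases the charge nor creates a hit. Counts in parts 1 and 2 are at most $R/2$, so they are at least as close to $m$ as to $R$. The charge is thus at least $C(m)$, and (2) gives (4).

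Now consider the whole input. If some cell has error at least $nR$, then $SAE(H,x)\ge GNR$. Otherwise the gadgets, and the last cell when $k$ is odd, use disjoint sets of levels, so $\sum_g\ell_g\le2G$. In both cases,
$$SAE(H,x)\ge GNR-2Nf(0)X-\sum_g\xi_g.$$
Subtract the upper bound on $OPT(x)$ obtained by summing (3), and take expectations. □

### 3.3 Information in the Release

Apply Lemma 1 with $b_i=2Ws_i$ on the random cells and $b_i=0$ elsewhere. The release $Y$ on $a=x-b$ then depends on the input only through the $t_i$.

Fix a random cell $i$ and the values $t_{-i}$ of all the others. Let $Q_t$ be the density of $Y$ when $t_i=t$, with respect to a common dominating measure, and let $\bar Q=\frac1W\sum_{t=0}^{W-1}Q_t$. Define
$$\chi=\max_{i,\,t_{-i}}\ \frac1{|\Theta|}\sum_{\theta\in\Theta}\int\frac{\big(\sum_t\Delta^2f(t-\theta)\,Q_t\big)^2}{\bar Q}.\tag{5}$$
The next lemma shows that this one-cell quantity controls the whole release, even when the noise is correlated.

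**Lemma 5** *If $\ln M\ge12$ and $N\chi\le\frac14\ln M$, the excess is at least $G(Nf(0)-8W\sqrt N)$.*

*Proof* Fix the parameters $\boldsymbol\theta=(\theta_g)$. The pairs $(t_i,s_i)$ are then independent, and the chain rule gives
$$I(s;Y)\le\sum_iI(s_i;Y,s_{<i},t_{-i})=\sum_iI(s_i;Y\mid t_{-i}).$$
The equality holds because $s_i$ is independent of $t_{-i}$, and because $s_{<i}$ is independent of $(s_i,Y)$ given $t_{-i}$.

Given $t_{-i}$, the density of $Y$ is $\bar Q$. Given also $s_i$, for a cell in gadget $g$, it is $\bar Q-(-1)^{s_i}\sum_t\Delta^2f(t-\theta_g)Q_t$. Relative entropy is at most $\chi^2$-divergence, and the law of $t_{-i}$ does not depend on $\boldsymbol\theta$. Averaging over $\boldsymbol\theta$ therefore gives $I(s;Y\mid\boldsymbol\theta)\le GN\chi$.

Let $P$ be the joint law of $(\boldsymbol\theta,s,Y,H)$. Let $P_0$ make $\boldsymbol\theta,s,Y$ independent with the same marginals, and generate $H$ from $(Y,s)$ by the same rule. Under $P$, each of $s$ and $Y$ is separately independent of $\boldsymbol\theta$. Hence $KL(P\|P_0)=I(s;Y\mid\boldsymbol\theta)$.

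Under $P_0$, the output is independent of $\boldsymbol\theta$. A level can hit only one gadget, and does so for at most $2w$ values of its parameter. Given $H$, the hits are thus independent events whose probabilities sum to at most $k/M$. Consequently $\mathbb E_{P_0}M^X\le e^k$. The variational inequality for relative entropy yields
$$(\ln M)\,\mathbb E_PX\le KL(P\|P_0)+\ln\mathbb E_{P_0}M^X\le GN\chi+3G\le\tfrac12G\ln M.$$
Lemma 4 completes the proof. □

Privacy bounds $\chi$ in terms of $K(f)=\sup_\omega|\sum_t\nabla f(t)e^{\mathrm i\omega t}|$.

**Lemma 6** *For every dip $f$, we have $\chi\le200\,\epsilon^2K(f)^2$.*

*Proof* Summation by parts, whose boundary terms vanish for $\theta\in\Theta$, gives
$$\sum_{t=0}^{W-1}\Delta^2f(t-\theta)Q_t=-\sum_{t=0}^{W-2}\nabla f(t-\theta)(Q_{t+1}-Q_t).$$
The right side is a convolution in $\theta$. Applying Plancherel's identity at each value of $Y$, we obtain
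$$\chi\le\frac{2K(f)^2}{W}\int\sum_{t=0}^{W-2}\frac{(Q_{t+1}-Q_t)^2}{\bar Q}.\tag{6}$$

Let $r_t=(Q_{t+1}-e^{2\epsilon}Q_t)_++(Q_t-e^{2\epsilon}Q_{t+1})_+$. Consecutive values of $t$ change one count by 2, and $\epsilon\le1/2$. Hence
$$\int r_t\le6\delta,\qquad|Q_{t+1}-Q_t|\le4\epsilon Q_t+r_t.$$
Let $Q^*=\max_tQ_t$. Since $2\epsilon W\le1$, chaining consecutive values gives $Q^*\le e(\bar Q+\sum_tr_t)$, so $\int Q^*\le3$. Also $\sum_tQ_t^2/\bar Q\le WQ^*$ and $r_t\le W\bar Q$. The integral in (6) is therefore at most
$$32\epsilon^2W\int Q^*+2W\sum_t\int r_t\le96\epsilon^2W+12W^2\delta\le100\epsilon^2W.\qquad\square$$

It remains to find a deep dip with small $K(f)$. We stack bumps of geometrically increasing widths. Their depths add up, while the spectra of their differences barely overlap.

**Theorem 1** *Let $2\le k\le n$, $0<\epsilon\le1$ and $\delta\le\epsilon^3/100$. Every $(\epsilon,\delta)$-private noise-first mechanism has excess $\Omega(\sqrt{nk}\,\Lambda^{3/2}/\epsilon)$.*

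*Proof* By Lemma 3, we may assume that $T$ exceeds a large absolute constant. In particular, $N\asymp n/k$.

For a positive integer $h$, let $\psi_h(t)=(1-t^2/h^2)_+^2$. Then
$$|\Delta^2\psi_h|\le8/h^2,\qquad\|\Delta^2\psi_h\|_1\le24/h,\qquad\|\psi_h\|_1\le2h.$$
With $\lambda=|e^{\mathrm i\omega}-1|$, the Fourier transform of $\nabla\psi_h$ at $\omega$ therefore has modulus at most $\min\{2h\lambda,\ 24/(h\lambda)\}$. As $h$ runs through any doubling sequence, these bounds sum to at most 28.

For a small absolute constant $c>0$, choose
$$W=\Big\lfloor\frac1{2\epsilon}\Big\rfloor,\qquad J=\Big\lfloor\frac{\log_2\min\{W,N\}}{10}\Big\rfloor,\qquad h=\Big\lceil\frac W{4^J}\Big\rceil,\qquad w=2^Jh,$$
$$\gamma=\frac c\epsilon\sqrt{\frac JN},\qquad f=\gamma\sum_{j=0}^{J-1}\psi_{2^jh}.$$
Then $J\asymp\Lambda$, $f(0)=\gamma J$ and $K(f)\le28\gamma$. Since $h\le2W/4^J$, we have $M\ge2^{J-3}$. Using $1/\epsilon\le4W$ and $\sqrt N\ge32^J$, we find
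$$W|\Delta^2f|\le\frac{11\gamma W}{h^2}\le\frac{11\gamma\,16^J}{W}\le44c\sqrt J\,2^{-J}\le1.$$
So $f$ is a dip.

Lemma 6 gives $N\chi\le200\cdot28^2c^2J$. For small $c$ and large $J$, this is at most $\frac14\ln M$, and $\ln M\ge12$. By Lemma 5, the excess is at least
$$\frac{G\sqrt N}{\epsilon}\big(cJ^{3/2}-4\big)\gtrsim\frac{\sqrt{nk}\,\Lambda^{3/2}}\epsilon.\qquad\square$$

*Remark* For $\epsilon\le1/2$, the same bound holds when each count is passed independently through its own arbitrary $(\epsilon,\delta)$-DP randomizer. In both constructions, each $b_i$ has at most two possible values. Running the randomizer on $a_i+b_i$ for both values gives a $(2\epsilon,2\delta)$-DP release of $a$ with the property in Lemma 1. The proofs then apply with $2\epsilon$ in place of $\epsilon$.

## 4 HintedNoiseFirst

Median-NoiseFirst [20] uses $|y_i-m|$, where $y_i$ is the noisy count, as the cost of giving level $m$ to cell $i$. This cost is biased. For $Z\sim Lap(\beta)$, direct integration gives
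$$\mathbb E|t+Z|=|t|+\beta e^{-|t|/\beta},\qquad\mathbb Ee^{-|t+Z|/\beta}=\tfrac12(1+|t|/\beta)\,e^{-|t|/\beta}.\tag{7}$$
To remove the bias, it thus suffices to have an independent estimate of $1/(1+|x_i-m|/\beta)$. We obtain one from a random Fourier feature [16].

Put $\beta=2/\epsilon$. Let $\nu$ be the product of a standard Cauchy variable and an independent exponential variable of mean 1. Then $\mathbb E\cos(\nu u)=1/(1+|u|)$, and $\Pr(|\nu|>u)\le1/u$ for $u>0$. Let $\rho$ be the law of the distance from $\nu/\beta$ to $2\pi\mathbb Z$. It is supported on $[0,\pi]$ and satisfies
$$\int\cos(\omega t)\,d\rho(\omega)=\frac1{1+|t|/\beta}\quad(t\in\mathbb Z),\qquad\rho(\beta\omega>u)\le\frac1u.\tag{8}$$
Define the probability measure
$$d\rho'(\omega)=\frac{1+\beta\omega}{L}\,\mathbf 1[\beta\omega\le2\pi T]\,d\rho(\omega).$$
By the tail bound in (8), its normalizer satisfies $0<L\le2+\ln(2\pi T)\lesssim\Lambda$.

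**Algorithm 1** HintedNoiseFirst (counts $x$, number of bins $k$, budget $\epsilon$)

1. Independently for each cell, draw $Z_i\sim Lap(\beta)$ and $\omega_i\sim\rho'$.
2. Draw $U_i\in[0,2\pi)$ with density $(1+\alpha_i\cos u)/(2\pi)$, where $\alpha_i=1/(2+2\beta\omega_i)$.
3. Release $y_i=x_i+Z_i$ and the *hint* $(\omega_i,\varphi_i)$, where $\varphi_i=U_i-\omega_iZ_i\bmod2\pi$.
4. For integers $m$, define
$$c_i(m)=|y_i-m|-8\beta L\,e^{-|y_i-m|/\beta}\cos\big(\omega_i(y_i-m)+\varphi_i\big).$$
5. Return a $k$-bin histogram with integer levels that minimizes $\sum_ic_i(H_i)$.

The correction in Line 4 is at most $8\beta L$ in absolute value. Hence only levels within $O(\Lambda/\epsilon)$ of the range of the $y_i$ need be considered. Dynamic programming over the cell, the number of bins used and the current level performs Line 5 with $O(nk)$ operations per candidate level.

### 4.1 Correctness

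**Lemma 7** *Algorithm 1 is an $(\epsilon,0)$-private noise-first mechanism.*

*Proof* The hints are drawn without reference to $x$. So the release has the form in Definition 1, where $A$ is the identity matrix followed by zero rows.

The release is a fixed function of the triples $(y_i,\ \omega_i,\ \omega_ix_i+U_i\bmod2\pi)$. Given $\omega_i$, the first and third entries are independent. Changing $x_i$ by 1 changes the log-density of the first by at most $1/\beta$. It changes that of the third by at most $\omega_i\alpha_i/(1-\alpha_i)\le2\alpha_i\omega_i\le1/\beta$. The total is at most $2/\beta=\epsilon$. □

### 4.2 Accuracy Analysis

We need a deviation bound that is uniform over histograms, with no factor depending on $\log n$ or on the size of the counts. For independent random functions $F_1,\dots,F_n:\mathbb Z\to\mathbb R$, let
$$\mathrm{Dev}=\sup_H\Big|\sum_i\big(F_i(H_i)-\mathbb EF_i(H_i)\big)\Big|,$$
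where $H$ ranges over $k$-bin histograms with integer levels.

**Lemma 8**

*(i) Suppose that $\sup_m|F_i(m)|\le B_i$ and $\|\nabla F_i\|_1\le VB_i$, where $V\ge2$ is a constant and $\mathbb EB_i^2\le B^2$. Then $\mathbb E\,\mathrm{Dev}\lesssim B\sqrt{nk\ln V}$.*

*(ii) Suppose that $0\le F_i\le1$, $\|\nabla F_i\|_1\le4$, and $\mathbb EF_i(m)\le p$ for all $m$, where $0<p\le1$. With $\ell=1+\ln(1/p)$, we have $\mathbb E\,\mathrm{Dev}\lesssim\sqrt{npk\ell}+k\ell$.*

*Proof* In case (ii), take $B_i=1$ and $V=4$. Condition on the $F_i$ and $B_i$, put $S^2=\sum_iB_i^2$, and fix $0<\eta\le1$. We cover the set of vectors $(F_i(H_i))_i$ in Euclidean norm.

First round the boundaries, allowing empty bins. Classify each position $j\in\{0,\dots,n\}$ by the integer part of $k\sum_{i\le j}B_i^2/(\eta S)^2$, and move each boundary to the first position of its class. The cells that change bins have total weight $\sum B_i^2\le\eta^2S^2$, so the vector moves by at most $2\eta S$. At most $(2e/\eta^2)^k$ rounded partitions arise.

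Next round the levels. For a bin $I$ of a rounded partition, let $S_I^2=\sum_{i\in I}B_i^2$. The function
$$m\mapsto\sum_{i\in I}B_i\sum_{t<m}|\nabla F_i(t)|$$
is nondecreasing, with values in $[0,VS_I^2]$. Divide $\mathbb Z$ into at most $2V/\eta^2$ classes, on each of which it varies by at most $\eta^2S_I^2$. Two levels $m,m'$ in one class satisfy
$$\sum_{i\in I}(F_i(m)-F_i(m'))^2\le2\sum_{i\in I}B_i|F_i(m)-F_i(m')|\le2\eta^2S_I^2.$$
Altogether, $(4eV/\eta^4)^k$ balls of radius $4\eta S$ cover the set.

Suppose that all the vectors have norm at most $r\le S$. Dudley's entropy integral [17] gives, for independent uniform signs $\sigma_i$,
$$\mathbb E_\sigma\sup_H\Big|\sum_i\sigma_iF_i(H_i)\Big|\lesssim\int_0^r\sqrt{k\ln(VS/u)}\,du\lesssim r\sqrt{k\ln(VS/r)}.$$
By symmetrization, $\mathbb E\,\mathrm{Dev}$ is at most twice the expectation of the left side. Taking $r=S$ proves (i).

For (ii), since $F_i^2\le F_i$, we may take $r^2=\min\{n,\ np+\mathrm{Dev}\}\ge np$. This gives $\mathbb E\,\mathrm{Dev}\lesssim\sqrt{k\ell\,(np+\mathbb E\,\mathrm{Dev})}$. Solving this inequality proves (ii). □

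**Theorem 2** *For $2\le k\le n$ and $0<\epsilon\le1$, Algorithm 1 has excess $O(\sqrt{nk}\,\Lambda^{3/2}/\epsilon)$. It is therefore optimal among noise-first mechanisms with $\delta\le\epsilon^3/100$, up to an absolute constant.*

*Proof* Let $t=x_i-m$ and $F_i(m)=c_i(m)-|t|$. The cosine in Line 4 equals $\cos(\omega_it+U_i)$. It is independent of $Z_i$, and its conditional mean given $\omega_i$ is $\frac12\alpha_i\cos(\omega_it)$. Its mean is therefore
$$\frac1{4L}\int_{\beta\omega\le2\pi T}\cos(\omega t)\,d\rho(\omega).$$
By (7) and (8),
$$|\mathbb EF_i(m)|\le\beta\,\rho(\beta\omega>2\pi T)\le\beta k/n.$$
For the last step, the event has measure zero if $T=1/\epsilon$, and the tail bound applies if $T=n/k$.

We have $|F_i|\le B_i:=|Z_i|+8\beta L$, and $\mathbb EB_i^2\lesssim(\Lambda/\epsilon)^2$. As a function of $m$, the difference $|y_i-m|-|x_i-m|$ has total variation $2|Z_i|$. The product of the exponential and the cosine has total variation at most
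$$\int(1/\beta+\omega_i)\,e^{-|u|/\beta}\,du\le2+4\pi T.$$
Lemma 8(i), with $V=2+4\pi T$, gives $\mathbb E\,\mathrm{Dev}\lesssim(\Lambda/\epsilon)\sqrt{nk\Lambda}$.

The output minimizes the estimated cost, and some optimal histogram has integer levels. The excess is thus at most $2\,\mathbb E\,\mathrm{Dev}+2\beta k$, as required. Optimality follows from Theorem 1. □

## 5 Post-Processing Published Laplace Counts

One motivation for NoiseFirst is that it applies to counts that have already been published as $y=x+Lap(1/\epsilon)^n$. No hints are available in that case. Away from the origin, the Laplace density is smooth, so it conceals narrow dips better than privacy requires.

**Theorem 3** *For $2\le k\le n$ and $0<\epsilon\le1$, every map from $y$ to $k$-bin histograms, randomized or not, has excess*
$$\Omega\big(\Gamma\sqrt{nk}/\epsilon\big)=\Omega\big(\min\{k^{1/3}n^{2/3}/\epsilon,\ \sqrt{nk}/\epsilon^{3/2}\}\big).$$

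*Proof* Since $\Gamma^2\le T$, Lemma 3 again lets us assume that $T$ is large. Use the construction of Section 3.2 with
$$M=\lceil e^{12}\rceil,\quad w=h=\lceil N^{-1/3}/\epsilon\rceil,\quad W=4Mh,\quad\gamma=\frac c{\sqrt{N\epsilon^3h}},\quad f=\gamma\psi_h.$$
We have $\epsilon h\le N^{-1/3}+\epsilon$, which is small, so $W\le1/(2\epsilon)$. Also $\gamma\le ch$, so $W|\Delta^2f|\le32Mc\le1$ for small $c$. Thus $f$ is a dip.

The noise is independent across cells, so only coordinate $i$ of the release contributes to (5). Relative to the offset, $Q_t(y)=\frac\epsilon2e^{-\epsilon|y-2t|}$, and $Q_t\le e\bar Q$. The second difference in $t$ satisfies $|\Delta^2Q_t(y)|\lesssim\epsilon^2\bar Q(y)$ when $|y-2t|\ge2$. For the at most two other values of $t$, it satisfies $|\Delta^2Q_t(y)|\lesssim\epsilon\bar Q(y)$. Summing by parts twice gives
$$\Big|\sum_t\Delta^2f(t-\theta)Q_t(y)\Big|=\Big|\sum_tf(t-\theta)\Delta^2Q_t(y)\Big|\lesssim\gamma\bar Q(y)\big(\epsilon^2h+\epsilon\,\mathbf 1[|y-2\theta|\le2h]\big).$$
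Since $\bar Q\le\epsilon/2$, it follows that $\chi\lesssim\gamma^2(\epsilon^4h^2+\epsilon^3h)\lesssim c^2/N$. For small $c$, Lemma 5 applies, and the excess is at least
$$G\sqrt{\frac N{\epsilon^3h}}\,\Big(c-32M(\epsilon h)^{3/2}\Big).$$
For large $T$, the bracket is at least $c/2$. Finally, $\epsilon h\asymp\Gamma^{-2}$ and $G\sqrt N\asymp\sqrt{nk}$. □

A smoothed and debiased cost comes within a factor $O(\sqrt\Lambda)$ of this bound.

**Theorem 4** *For $2\le k\le n$ and $0<\epsilon\le1$, some map from $y$ to $k$-bin histograms has excess $O(\Gamma\sqrt{nk\Lambda}/\epsilon)$.*

*Proof* Put $p=\Gamma^{-2}$ and $h=p/\epsilon\ge1$. Define $g(u)=|u|$ for $|u|\ge h$, and $g(u)=2u^2/h-|u|^3/h^2$ otherwise. This function is continuously differentiable, and almost everywhere
$$g''(u)=\frac4h\Big(1-\frac{3|u|}{2h}\Big)\mathbf 1[|u|<h].$$
Run Line 5 of Algorithm 1 with the costs $c_i(m)=g(y_i-m)-\epsilon^{-2}g''(y_i-m)$.

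Two integrations by parts give the known identity $\mathbb Ec_i(m)=g(x_i-m)$ [3]. If $h=1$, this equals $|x_i-m|$ for every integer $m$. If $h>1$, the total bias is at most $nh=\Gamma\sqrt{nk}/\epsilon$.

The function $m\mapsto g(y_i-m)-g(x_i-m)$ has supremum and total variation $O(|y_i-x_i|)$, because $g'$ has supremum and total variation $O(1)$. By Lemma 8(i), it contributes expected deviation $O(\sqrt{nk}/\epsilon)$.

The positive and negative parts of $\frac h4g''(y_i-m)$ each satisfy the hypotheses of Lemma 8(ii), since $\Pr(|y_i-m|<h)\le\epsilon h=p$. Here $\ell\le\Lambda$ and $k\ell\le k/p\le np$. Their contribution is therefore
$$\lesssim\frac{\sqrt{npk\Lambda}}{\epsilon^2h}=\frac{\Gamma\sqrt{nk\Lambda}}\epsilon.$$
As in Theorem 2, the excess is at most twice the sum of the bias and the expected deviations. □

## 6 Related Work

The two orders and their median versions are due to Xu et al. [20]. Later data-dependent methods, such as P-HP and DAWA, also select bins by absolute error; Kellaris et al. [21] survey and compare them. We know of no earlier bound that separates the two orders for all choices of noise. For linear queries the situation is different: Bhaskara et al. [2] show that data-independent noise is essentially optimal in the worst case.

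The closest lower bound is that of McGregor et al. [14], who prove that two-party private protocols for inner products have error roughly $\sqrt n$. Lemma 1 views a noise-first release as a one-way protocol, and Lemma 3 is a histogram counterpart of their result. Correlated inputs with fixed marginals, as in Lemma 5, are a standard tool in inference under communication constraints [1, 10]. Stacking dyadic bumps is a classical device, related to the boundedness of the Hilbert transform. The exponent $3/2$ is familiar from upper bounds for continual counting, which Fichtenberger et al. [8] also apply to locally private medians. Our gadget is what makes such a multi-scale cost unavoidable when only a best histogram is requested.

Unbiased post-processing of continuous and discrete Laplace noise is studied by Calmon et al. [3], Ghazi et al. [9] and Hillebrand et al. [12]. The last of these proves optimality among unbiased estimators, whereas Theorem 3 also covers biased ones. Related deconvolution problems include the estimation of quantiles [5] and of a latent distribution under growing Laplace noise [19]. These concern i.i.d. samples and different losses.

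Duchi et al. [6], building on the deconvolution bounds of Carroll and Hall [4], observed that Laplace noise is suboptimal for locally private density estimation, and attained the optimal rate by randomizing Fourier coefficients. Algorithm 1 is in the same spirit, and uses the random features of Rahimi and Recht [16]. It remains an additive-noise mechanism and needs no bound on the counts.

## 7 Conclusion

For $k\ge2$ and $\epsilon\le1$, the optimal excess absolute error of a noise-first histogram is $\Theta(\sqrt{nk}\,\Lambda^{3/2}/\epsilon)$. Independent noise with hints attains this rate, and neither correlated noise nor other fixed linear measurements improve on it. Selecting the structure from the data reduces the dependence on $n$ to a logarithm.

These are worst-case results for outputs with at most $k$ bins. The constants are not optimized, and we make no empirical claim. We leave open the exact rate for $k=1$, the factor $\sqrt\Lambda$ between Theorems 3 and 4, and the power of adaptively chosen linear measurements.
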